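\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\ttt}[1]{\texttt{#1}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\sigp}{\mathrm{sigpath}}
\newcommand{\summit}{\mathrm{summit}}
\newcommand{\owner}{\mathrm{owner}}
\newcommand{\runin}[1]{\vspace{3mm}\noindent{\bf #1}}
\newcommand{\step}[1]{\vspace{2mm}\noindent\underline{\em #1}}

\title{Parallel Acyclic Joins by Sorting and Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao (ICDT'22) bounded the load of computing an acyclic join in the massively parallel computation (MPC) model by $O(L)$, where $L$ is the load induced by the signature paths of a canonical edge cover. We give a short proof of this bound through a new deterministic, constant-round algorithm that uses neither recursion nor a division into heavy and light values. The assumptions are Tao's: the query has constant size, no relation's scheme is contained in another's, and the number $p$ of machines is at most $m^{1-\epsilon}$, where $m$ is the input size. The proof applies to every edge cover, canonical or not. If schemes may contain one another, it gives load $O(L+m/p)$.
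\end{abstract}

\noindent {\bf Keywords:} Acyclic Joins, MPC Model, Edge Covers, Sorting.

\section{Introduction} \label{sec:intro}

The easiest join to parallelize is a cartesian product. One cuts each relation into blocks, arranges the machines in a grid, and gives every machine its own combination of blocks. Once relations share attributes, this no longer suffices, because the tuples that match a machine's blocks may lie in other blocks. The optimal algorithm of Hu \cite{h21} for acyclic joins responds by separating frequent from infrequent values and recursing on smaller queries. Its analysis by Tao \cite{t22} must then follow an edge cover through all of those queries.

This paper shows that one grid is enough for every acyclic join. If the tuples are suitably sorted before being cut into blocks, a machine can {\em guess} all the tuples it is missing, using only a constant number of guesses per tuple received. Semi-joins then discard the wrong guesses.

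\subsection{Problem Definition} \label{sec:prob}

\noindent {\bf Acyclic Joins.} A query $Q$ consists of a hypergraph $G=(V,E)$ and a relation $R(e)$ for each hyperedge $e\in E$. The elements of $V$ are {\em attributes}. Every hyperedge is a non-empty set of attributes, and every attribute is in some hyperedge. A {\em tuple} over $U\subseteq V$ assigns to each attribute of $U$ a value from a totally ordered domain, and $R(e)$ is a set of tuples over $e$. Writing $\bm u[e]$ for the restriction of $\bm u$ to $e$, we want to compute
\[
  \join(Q)=\{\text{tuple $\bm u$ over $V$} \mid \bm u[e]\in R(e) \text{ for all } e\in E\}.
\]
The {\em input size} is $m=\sum_{e\in E}|R(e)|$.

A {\em hyperedge tree} of $G$ is a tree $T$ whose nodes are the hyperedges and in which, for each attribute, the nodes containing that attribute are connected. The query is {\em acyclic} if such a tree exists. We call $G$ {\em clean} if no hyperedge is contained in another. An {\em edge cover} is a set $F\subseteq E$ whose union is $V$.

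\runin{Computation Model.} In the MPC model, the input starts out spread over $p$ machines, with $O(m/p)$ tuples on each. The machines alternate between local computation and exchanging messages, for a constant number of rounds. At the end, each tuple of $\join(Q)$ must have been produced by some machine. The {\em load} is the maximum number of words that one machine receives in one round.

\runin{Math Conventions.} As in \cite{t22}, $G$ has constant size, a value occupies $O(1)$ words, and $p\le m^{1-\epsilon}$ for a constant $\epsilon>0$. Hidden constants depend on $G$ and $\epsilon$.

\subsection{Previous Results} \label{sec:prev}

\noindent {\bf The Worst-Case Load.} A {\em fractional edge covering} gives non-negative weights to the hyperedges so that those containing any one attribute weigh at least 1 in total. Let $\rho$ be the least possible sum of the weights. Building on the AGM bound \cite{agm13}, Koutris, Beame, and Suciu \cite{kbs16} proved a worst-case load lower bound of $\Omega(m/p^{1/\rho})$. Hu and Yi \cite{hy19} matched it on a subclass of the acyclic queries, and Hu \cite{h21} on all of them.

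\runin{A Bound in Terms of Relation Sizes.} Tao \cite{t22} stated a finer guarantee in the following language. Let $C$ be a family of subsets of $E$, called {\em clusters}. A {\em $k$-group} picks one hyperedge from each of $k$ different clusters; a hyperedge lying in several clusters may be picked repeatedly. Let $P_k$ be the maximum of $\prod_{e\in K}|R(e)|$ over all $k$-groups $K$. The {\em $Q$-induced load} of $C$ is
\begin{equation} \label{eq:L}
  L=\max_{1\le k\le |C|}\,(P_k/p)^{1/k}.
\end{equation}
The main theorem of \cite{t22} (Theorem 9 there) asserts that a variant of Hu's algorithm has load $O(L)$ when $G$ is clean and $C$ consists of the {\em signature paths} of a {\em canonical edge cover}. We define both terms in Section~\ref{sec:cover}. The argument shows that canonical covers survive two ways of simplifying a hypergraph, compares the clusters before and after each, and allocates machines inductively. See Hu and Tao \cite{ht24} for the journal treatment.

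\runin{Algorithms for General Joins.} The PAC algorithm of Aamer and Ketsman \cite{ak25} and the $\kappa$-Join algorithm of Frisk, Fan, and Koutris \cite{ffk26} also apply to cyclic queries. The latter matches or improves the load of the former, and attains $O(m/p^{1/\rho})$ up to polylogarithmic factors on acyclic queries. It splits the input into polylogarithmically many instances with uniform degrees, and hashes each one using shares built from a sequence of fractional vertex covers. Its stated guarantee depends on the total input size and does not give the bound $O(L)$.

\subsection{Our Contributions} \label{sec:ours}

\noindent {\bf Our Results.} Theorem~\ref{thm:main} gives a deterministic algorithm with load $O(L)$ for every clean acyclic query. Here the hyperedge tree may be rooted anywhere, and $L$ may come from the signature paths of {\em any} edge cover. Choosing the canonical cover yields Tao's bound. Without cleanliness the load is $O(L+m/p)$, which still implies the optimal $O(m/p^{1/\rho})$.

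We prove the bound for our own algorithm, not for the recursive one in \cite{t22}. There is a reason for this besides brevity. Appendix~\ref{app:rec} gives an instance on which the recursive algorithm, as written in the January 2022 arXiv version, can exceed $O(L)$. Our proof uses no lemma from \cite{t22}. Its only black boxes are standard sorting-based MPC primitives, which \cite{t22} uses too.

\runin{Our Techniques.} We sort the tuples of each signature path into one lexicographic list, cut the lists into blocks, and distribute the blocks on a grid. Suppose that a machine holds a tuple but not a matching tuple from higher on the same path. The first tuple of the machine's block then lies between the two in the list, so it reveals the values they share. Padding the received tuples with these revealed values reconstructs everything that the machine needs.

Summits, signature paths, canonical covers, and induced loads are due to Tao \cite{t22}. Our blocks play the role of the light intervals in \cite{h21,t22}, but for many attributes at once. The grid is the usual one for cartesian products \cite{au11,hyt19}, and ordering attributes downwards along a tree is familiar from factorized databases \cite{oz15}. Padding is related to the step of \cite{ffk26} that enlarges relations by joining them with heavy values and with ``guard'' relations. What we believe to be new is reading the missing values off the first tuple of each block (Lemmas~\ref{lem:default} and \ref{lem:pad}).

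\section{Edge Covers for Acyclic Hypergraphs} \label{sec:cover}

Fix a hyperedge tree $T$ of $G$ with an arbitrary root, and an edge cover $F$. A node counts as one of its own ancestors.

\runin{Summits.} For an attribute $X$, let $\summit(X)$ be the highest node containing $X$. Since the nodes containing $X$ are connected, we have:
\begin{equation} \label{eq:conn}
  \parbox{0.82\linewidth}{if $X\in e$, then $\summit(X)$ is an ancestor of $e$, and the ancestors of $e$ that contain $X$ are exactly those on the path from $e$ to $\summit(X)$.}
\end{equation}

\runin{Signature Paths.} For $f\in F$, climb from $f$ towards the root and stop just before meeting another node of $F$; if there is no such node, stop at the root. The nodes visited, including $f$, form the {\em signature path} $\sigp(f)$. From now on, $L$ is the $Q$-induced load \eqref{eq:L} of $C=\{\sigp(f)\mid f\in F\}$.

\begin{lemma} \label{lem:owner}
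Every attribute $X$ has a node $f\in F$ with $X\in f$ and $\summit(X)\in\sigp(f)$.
\end{lemma}

\begin{proof}
Among the nodes of $F$ containing $X$, take one of least depth as $f$. By \eqref{eq:conn}, all nodes on the path from $f$ to $\summit(X)$ contain $X$. Hence none of them except $f$ is in $F$.
\end{proof}

We fix one such $f$ for each $X$ and call it $\owner(X)$.

\begin{lemma} \label{lem:prefix}
The attributes of each $f\in F$ can be ordered so that $e\cap f$ is an initial segment of $f$ for every $e\in\sigp(f)$.
\end{lemma}

\begin{proof}
Order them by increasing depth of their summits. By \eqref{eq:conn}, an attribute of $f$ lies in an ancestor $e$ of $f$ exactly when its summit is no deeper than $e$.
\end{proof}

\begin{example} \label{ex:path}
Let $T$ be the path \ttt{AB}, \ttt{BC}, \ttt{CD}, rooted at \ttt{AB}, and let $F=\{\ttt{AB},\ttt{CD}\}$. The signature paths are $\{\ttt{AB}\}$ and $\{\ttt{CD},\ttt{BC}\}$. Node \ttt{AB} owns \ttt{A} and \ttt{B}, while \ttt{CD} owns \ttt{C} and \ttt{D}. Within \ttt{CD}, attribute \ttt{C} comes first because its summit \ttt{BC} is higher. \qed
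\end{example}

\runin{Canonical Edge Covers.} Visit the nodes of $T$, children before parents. Select a node if it is the summit of an attribute that no previously selected node contains. The selected nodes form the {\em canonical edge cover}. The next fact, known from \cite{t22} and reproved in Appendix~\ref{app:cec}, serves only to connect our theorem with $\rho$.

\begin{lemma} \label{lem:cec}
The canonical edge cover is an edge cover of size $\rho$.
\end{lemma}

\section{An MPC Algorithm} \label{sec:alg}

\subsection{Primitives} \label{sec:prim}

Suppose that each machine holds $O(h)$ records of $O(1)$ words, where $h\ge m/p$ and hence $h\ge p^{\epsilon}$. Each of the following can be done deterministically in $O(1)$ rounds with load $O(h)$; see \cite{g99} and \cite[Section 2]{hyt19}.
\begin{itemize}
  \item {\em Counting and sorting:} all machines learn the number of records, and each machine learns the ranks of its own records in a given total order.
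  \item {\em Semi-join:} the records form two collections, and each machine learns which of its records in the first collection also occur in the second.\footnote{Sort the collections together, putting the second one first among equal records. A prefix computation finds, for each record, the nearest preceding record of the second collection. The answers are returned to the machines where the records started.}
\end{itemize}

\subsection{The Algorithm} \label{sec:steps}

The machines first count the tuples of every relation. If a relation is empty, so is the join, and we stop. Otherwise $L>0$, and every machine computes the {\em block size}
\[
  \beta=\lceil\, 2|E|\,L\,\rceil .
\]
Each input tuple carries the name of its relation.

\step{Step 1 (sort).} For each $f\in F$, make a list $\Lambda_f$ of the tuples of all the relations $R(e)$ with $e\in\sigp(f)$. The {\em key} of $\bm t\in R(e)$ in this list is the string of its values on $e\cap f$, in the order of Lemma~\ref{lem:prefix}. By that lemma, a given position refers to the same attribute in all keys that are long enough to have it. Sort $\Lambda_f$ lexicographically by key, with a string preceding its proper extensions. Among equal keys, put the tuple of $R(f)$ last and break other ties arbitrarily. Cut $\Lambda_f$ into $n_f=\lceil|\Lambda_f|/\beta\rceil$ {\em blocks} of at most $\beta$ consecutive tuples. The first tuple of a block is its {\em head}.

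\step{Step 2 (distribute).} Assign a separate machine to each of the $\prod_{f\in F}n_f$ ways of choosing one block from every list. Send the machine a copy of its $|F|$ blocks, together with the ranks of their tuples.

\step{Step 3 (pad).} Each of these machines forms its own {\em default tuple} $\bm d$ over $V$. For an attribute $X$, it looks at the head of its block from $\Lambda_{\owner(X)}$. If that head has a value on $X$, then $\bm d(X)$ is that value; otherwise $\bm d(X)$ is arbitrary. The machine {\em pads} each received tuple to a tuple over $V$ by copying the missing values from $\bm d$. Let $W$ consist of the padded tuples and $\bm d$ itself.

\step{Step 4 (check and join).} With one semi-join per hyperedge $e\in E$, performed for all machines together, each machine obtains its set
\[
  S(e)=\{\bm w[e]\mid \bm w\in W\}\cap R(e).
\]
It then outputs the join of the relations $S(e)$, $e\in E$, which it computes locally.

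\begin{example}
Continue Example~\ref{ex:path}, pretending that $\beta=3$. Suppose that $\Lambda_{\ttt{CD}}$ is
\[
  \ttt{BC}(1,5),\ \ttt{BC}(2,5),\ \ttt{CD}(5,7)\ \ \Big|\ \ \ttt{CD}(5,8),\ \ttt{BC}(3,6),\ \ttt{CD}(6,9).
\]
Consider a machine that receives the second block, along with a block holding $\ttt{AB}(0,1)$ and $\ttt{AB}(0,3)$. It has all three tuples needed for the result $(0,3,6,9)$. For the result $(0,1,5,8)$, it lacks $\ttt{BC}(1,5)$. However, the head $\ttt{CD}(5,8)$ makes 5 the default value of \ttt{C}. Padding $\ttt{AB}(0,1)$ and restricting to \ttt{BC} therefore gives the missing tuple. The same process turns $\ttt{AB}(0,3)$ into $\ttt{BC}(3,5)$, which the semi-join rejects. \qed
\end{example}

\section{Analysis of the Algorithm} \label{sec:analysis}

\begin{theorem} \label{thm:main}
Let $Q$ be an acyclic query whose hypergraph $G$ has constant size, and let $p\le m^{1-\epsilon}$. Take any rooted hyperedge tree and any edge cover of $G$, and let $L$ be the $Q$-induced load of their signature paths. The algorithm of Section~\ref{sec:alg} computes $\join(Q)$ deterministically in $O(1)$ rounds with load $O(L+m/p)$. If $G$ is clean, the load is $O(L)$.
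\end{theorem}

We check in turn that $p$ machines suffice, that the load is as stated, and that the output is correct.

\subsection{Total Number of Machines}

Let $m_f$ be the size of the largest relation on $\sigp(f)$, so that $|\Lambda_f|\le|E|\,m_f$. If $n_f\ge2$, then $|\Lambda_f|>\beta$, and so $n_f\le 2|\Lambda_f|/\beta\le m_f/L$. Suppose that $k\ge 1$ lists have $n_f\ge2$; if none does, one machine suffices. The largest relations on those $k$ paths give a $k$-group, so \eqref{eq:L} yields
\[
  \prod_{f\in F}n_f\ \le\prod_{f:\,n_f\ge2}\frac{m_f}{L}\ \le\ \frac{P_k}{L^k}\ \le\ p .
\]

\subsection{Load}

The counting and Step 1 take $O(1)$ calls to the primitives with $h=\lceil m/p\rceil$. A tuple's rank determines its block, so Step 2 takes one round, in which a machine receives at most $|F|\beta$ tuples. Step 3 is local and gives $|W|\le|F|\beta+1$. Step 4 thus consists of $|E|$ semi-joins with $h=\beta+\lceil m/p\rceil$. In total there are $O(1)$ rounds, each of load $O(L+m/p)$.

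Now let $G$ be clean. Every node other than the root has an attribute absent from its parent, so every node, including the root, is a summit. By Lemma~\ref{lem:owner}, every node lies on a signature path. Hence $L\ge P_1/p\ge m/(|E|p)$, and the load is $O(L)$.

\subsection{Correctness}

Since $S(e)\subseteq R(e)$, every tuple that is output belongs to $\join(Q)$. For the converse, fix $\bm u\in\join(Q)$. Consider the machine whose block from $\Lambda_f$ contains the tuple $\bm u[f]$ of $R(f)$, for every $f\in F$. Let $\bm d$ and $W$ be those of this machine. Call a node $e$ {\em present} if the machine received the tuple $\bm u[e]$ of $R(e)$ in Step 2.

\begin{lemma} \label{lem:default}
If $\summit(X)$ is not present, then $\bm d(X)=\bm u(X)$.
\end{lemma}

\begin{proof}
Put $e=\summit(X)$ and $f=\owner(X)$. By Lemma~\ref{lem:owner}, both $\bm u[e]$ and $\bm u[f]$ occur in $\Lambda_f$. The key $\sigma$ of $\bm u[e]$ is a prefix of the key of $\bm u[f]$, so the sorting rule places $\bm u[e]$ before $\bm u[f]$. The machine's block contains $\bm u[f]$ but not $\bm u[e]$. Its head therefore comes after $\bm u[e]$ and no later than $\bm u[f]$.

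In lexicographic order, the strings that begin with $\sigma$ are consecutive. So the key of the head also begins with $\sigma$, which means that the head agrees with $\bm u$ on $e\cap f$. This set contains $X$.
\end{proof}

\begin{lemma} \label{lem:pad}
For every node $e$, some $\bm w\in W$ satisfies $\bm w[e]=\bm u[e]$.
\end{lemma}

\begin{proof}
If no ancestor of $e$ is present, then $\bm w=\bm d$ works, by \eqref{eq:conn} and Lemma~\ref{lem:default}. Otherwise, let $a$ be the lowest present ancestor of $e$, and let $\bm w\in W$ be the padding of $\bm u[a]$. Take any $X\in e$. If $X\in a$, then $\bm w(X)=\bm u(X)$ directly. If $X\notin a$, then by \eqref{eq:conn} $\summit(X)$ is an ancestor of $e$ strictly below $a$, and so it is not present. Lemma~\ref{lem:default} gives $\bm w(X)=\bm d(X)=\bm u(X)$.
\end{proof}

Thus $\bm u[e]\in S(e)$ for every $e\in E$, and the machine outputs $\bm u$. Theorem~\ref{thm:main} is proved. \qed

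\begin{corollary}
If $p\le m^{1-\epsilon}$, every acyclic query of constant size can be answered deterministically in $O(1)$ rounds with load $O(m/p^{1/\rho})$.
\end{corollary}

\begin{proof}
Use the canonical edge cover, which has $\rho$ signature paths by Lemma~\ref{lem:cec}. Since $P_k\le m^k$, both $L$ and $m/p$ are at most $m/p^{1/\rho}$.
\end{proof}

\appendix

\section*{Appendix}

\section{Proof of Lemma~\ref{lem:cec}} \label{app:cec}

Let $F$ be the set of selected nodes. Each attribute is covered by the time its summit has been visited, so $F$ is an edge cover and $\rho\le|F|$.

For $f\in F$, let $X_f$ be an attribute that caused $f$ to be selected. Suppose that some node contains both $X_f$ and $X_g$, where $f\ne g$. Then $f$ and $g$ are both ancestors of that node, say with $g$ above $f$, and \eqref{eq:conn} gives $X_g\in f$. But $f$ was selected before $g$ was visited, contradicting the choice of $X_g$. So the sets $\{e\in E\mid X_f\in e\}$, $f\in F$, are pairwise disjoint. Each has weight at least 1 in any fractional edge covering, and hence $\rho\ge|F|$. \qed

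\section{A Remark on the Recursive Algorithm} \label{app:rec}

Nothing above depends on this appendix, which uses the terminology of \cite{t22}. It concerns the January 2022 arXiv version; we make no claim about later versions or about \cite{h21,ht24}.

Let the root \ttt{DX} have the child \ttt{ABD}, let \ttt{ABD} have the children \ttt{AY} and \ttt{BCD}, and let \ttt{BCD} have the child \ttt{BCZ}. The hypergraph is clean. Its canonical edge cover is $\{\ttt{DX},\ttt{AY},\ttt{BCZ}\}$, with signature paths
\[
  \{\ttt{DX}\},\qquad \{\ttt{AY},\ttt{ABD}\},\qquad \{\ttt{BCZ},\ttt{BCD},\ttt{ABD}\}.
\]
Choose the anchor leaf \ttt{AY} with anchor attribute \ttt{A}. After \ttt{A} is deleted, cleansing removes \ttt{BD} and moves \ttt{BCD} into its place. The signature paths become
\[
  \{\ttt{DX}\},\qquad \{\ttt{Y},\ttt{BCD}\},\qquad \{\ttt{BCZ},\ttt{BCD}\}.
\]
Now $\{\ttt{BCD},\ttt{BCD}\}$ is a 2-group, although it was not one before. This contradicts the Distinct Clusters Lemma (Lemma 6 of \cite{t22}).

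The difference can affect the load. Let \ttt{C} range over $p^2$ values in $R(\ttt{BCD})$, let \ttt{Y} range over $p$ values in $R(\ttt{AY})$, and let every other entry of every relation be $0$. The other three relations then have one tuple each. We get $P_1=p^2$ and $P_2=P_3=p^3$, so $L=p$. The only value of \ttt{A} is heavy and is given $\Theta(p)$ machines. The residual query has $P_2=p^4$, so its induced load is $\Theta(p^{3/2})$, and the recursive call takes this as its threshold (see Section 4.2 of \cite{t22}). If that call chooses the anchor leaf \ttt{BCZ} with attribute \ttt{C}, all values are light, and it broadcasts light intervals of $\Theta(p^{3/2})$ tuples. The load is then $\Omega(L\sqrt p)$. This is still within $O(m/p^{1/\rho})=O(p^{5/3})$, so the example concerns only the finer bound. By Theorem~\ref{thm:main}, that bound is nevertheless achievable.

\end{document}
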